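# Sharp iteration bounds and a counterexample for ascent algorithms in the minimum-time problem for linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-analytical algorithm of Buzikov and Mayer for the minimum-time problem for linear systems (MTPLS) performed best with two distance algorithms: gradient ascent, whose convergence was left open, and steepest ascent, whose convergence was proved without a rate. We show that gradient ascent need not converge. On certain special instances of their isotropic rocket benchmark, with their initialization, the semi-analytical algorithm never terminates if the inner tolerance $\alpha$ is small enough. For steepest ascent on the chain of $n\ge5$ integrators, with a point target at a distance of order one, the worst-case number of iterations has exact order $\alpha^{-(n-2)/2}$. Both results hold whether the halved step size is kept, reset or doubled between iterations. If the step size is kept throughout and $\alpha\le1$ is fixed, we also find the worst-case cost of reaching accuracy $\varepsilon$ with steepest ascent, for moving point targets with a sufficiently large fixed speed limit on a bounded horizon. Its exact order is $\varepsilon^{-n}$ for the chain and $\varepsilon^{-2}\ln(1/\varepsilon)$ for the isotropic rocket.

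*Key words:* Linear systems; Minimum-time problem; Worst-case complexity; Counterexample; Isotropic rocket.

## 1 Introduction

The maximum principle reduces the MTPLS to a search for one support vector of the reachable set. Neustadt (1960) and Eaton (1962) proposed to find this vector by ascent, tilting a separating hyperplane step by step. Convergence difficulties were soon reported, for instance by Fadden and Gilbert (1964). Another approach computes the distance between the reachable set and the target at a sequence of time moments. The algorithm of Gilbert (1966) finds this distance with error $O(1/k)$ after $k$ iterations, with a constant that depends only on the distance and the diameters of the sets (see also Gärtner and Jaggi, 2009).

Buzikov and Mayer (2024) combined the two approaches. Their semi-analytical algorithm $\mathbf S$ advances time by means of speed limits and calls a distance algorithm after each advance. They proposed two distance algorithms with step halving, steepest ascent $\mathbf{SA}$ and gradient ascent $\mathbf{GA}$. With an analytic contact function, $\mathbf S+\mathbf{SA}$ and $\mathbf S+\mathbf{GA}$ were the fastest methods in their experiments on the isotropic rocket. They proved that $\mathbf{SA}$ and $\mathbf S+\mathbf{SA}$ terminate, and studied $\mathbf{GA}$ only numerically. They also noted that the reachable set of the rocket is not strongly convex and that this may affect the rate. We are not aware of later iteration bounds for these algorithms.

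The possible obstacles are familiar in optimization. Wolfe (1975) showed that steepest descent can zigzag into a kink, and Asl and Overton (2020) analysed this effect for inexact line searches. Bertsekas (1999, Section 1.2) gives a scalar example in which step reduction with a simple decrease test leads to a cycle of period two. Further examples of slow or failing descent are due to Cartis et al. (2010) and Bolte and Pauwels (2022). In these works the function is designed for the purpose. We borrow the zigzag and the two-cycle, but in our main results the plant is a standard one and is fixed in advance. Only the target and the initial data may be chosen.

Our aim is to determine how far the convergence theorems of Buzikov and Mayer can be strengthened. We work in exact arithmetic with an inner tolerance $\alpha\in(0,1]$ and obtain three results.

First, the theorems cannot be extended to $\mathbf{GA}$. There are instances of the isotropic rocket benchmark on which $\mathbf S+\mathbf{GA}$ never leaves its first inner loop when $\alpha$ is small enough (Theorem 9). The cause is the lack of strong convexity. A radius of curvature of the reachable set diverges logarithmically, and this creates an attracting two-cycle for every small step size.

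Second, $\mathbf{SA}$ has no polynomial rate independent of the dimension. For the chain of $n\ge5$ integrators and a point target at a distance of order one, its worst-case number of iterations has exact order $\alpha^{-(n-2)/2}$ (Theorem 5). The error after $k$ iterations can be of order $k^{-2/(n-2)}$, which is worse than Gilbert's bound. Resetting the step size removes neither this effect nor the first one.

Third, suppose that the step size is never increased. For fixed $\alpha$, a bounded horizon and moving point targets with a sufficiently large fixed speed limit, the worst-case cost of $\mathbf S+\mathbf{SA}$ has exact order $\varepsilon^{-n}$ for the chain and $\varepsilon^{-2}\ln(1/\varepsilon)$ for the rocket (Theorem 7). The former is the size of an $\varepsilon$-grid in the state space. For $n\ge5$, resetting the step size cannot reduce it below $\varepsilon^{2-n}$ (Theorem 8).

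Sections 2 and 3 fix the notation, the algorithms and the plants. Section 4 relates the progress of $\mathbf{SA}$ to the geometry of the reachable set. Section 5 treats the distance algorithms, and Section 6 treats the complete algorithm. Section 7 lists the limitations of the results.

## 2 Preliminaries

We identify the state space $\mathbb R^n$ with its conjugate. The inner product is written $p\cdot s$, and $e_1,\dots,e_n$ is the standard basis. The contact function of a strictly convex compact set $\mathcal M$ is $s_{\mathcal M}(p)=\arg\max_{s\in\mathcal M}p\cdot s$, where $p\ne0$.

For strictly convex compact sets $\mathcal R(t)$ and $\mathcal G(t)$ at distance $\rho(t)$, define the *residual*
$$d(t,p)=s_{\mathcal G(t)}(-p)-s_{\mathcal R(t)}(p)$$
and the estimates
$$\rho_{\rm lower}=\frac{p\cdot d}{\|p\|},\qquad \rho_{\rm upper}=\|d\|,\qquad \delta=\rho_{\rm upper}-\rho_{\rm lower}.$$
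Then $\rho_{\rm lower}\le\rho\le\rho_{\rm upper}$. We omit $t$ when it is fixed. The function
$$\Phi(p)=p\cdot d(p)=\min_{s\in\mathcal G-\mathcal R}p\cdot s$$
is concave, and its gradient $d(p)$ is continuous for $p\neq0$.

Positive constants are denoted by $c$ and $C$ and may change from line to line. The notation $f\asymp g$ means $cg\le f\le Cg$. For a nonzero complex number, $\operatorname{sgn}Z=Z/|Z|$.

## 3 Problem formulation

### 3.1 General problem and assumptions

The plant is $\dot s=As+u$, $u\in\mathcal U$, $s(0)=s_0$, with reachable set $\mathcal R(t)$. The MTPLS asks for $T^*=\min\{t\ge0:\rho(t)=0\}$.

All our plants are normal, so that $\mathcal R(t)$ is strictly convex, and their speed is at most $v_{\mathcal R}$. All our targets are smoothly moving points $\mathcal G(t)=\{g(t)\}$ with $\|\dot g\|\le v_{\mathcal G}$. These are the assumptions RP1, RP2 and RT1–RT4 of Buzikov and Mayer (2024). For the chain of integrators we impose the speed limit only on $[0,3]$, which contains every time moment that we use. As shown in that paper, $\rho_{\rm lower}(\cdot,p)$ is Lipschitz with constant $\bar v=v_{\mathcal R}+v_{\mathcal G}$.

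### 3.2 Algorithms

Both distance algorithms start from a unit vector $p$ with $\rho_{\rm lower}\ge0$ and iterate while $\delta>\alpha\rho_{\rm lower}$. An iteration halves the step $\gamma$ until a test is passed, and then replaces $p$ by the normalized trial vector.

- In $\mathbf{SA}$ the trial vector is $p+\gamma q$, where $q=d/\|d\|-p$. The test is $\xi'(\gamma)\ge0$, where
$$\xi(\gamma)=\Phi(p+\gamma q)-\Phi(p),\qquad \xi'(\gamma)=q\cdot d(p+\gamma q).$$
- In $\mathbf{GA}$ the trial vector is $p+\gamma\nabla$, where $\nabla=d-\rho_{\rm lower}\,p$ is the gradient of $\rho_{\rm lower}$. The test is a strict increase of $\rho_{\rm lower}$.

For a point target, $\mathbf S$ starts with $t=0$, $\gamma=1$ and the unit vector $p$ along $g(0)-s_0$. While $\rho_{\rm upper}>\varepsilon$, it increases $t$ by $\rho_{\rm lower}/\bar v$ and calls the distance algorithm. This preserves $\rho_{\rm lower}\ge0$ and $t\le T^*$. We write $N_\varepsilon$ for the number of inner iterations made before the current pair $(t,p)$ first satisfies $\rho_{\rm upper}\le\varepsilon$. The algorithm cannot stop earlier.

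The listings of Buzikov and Mayer never increase $\gamma$, whereas their convergence proof for $\mathbf{SA}$ restarts the halving at each iteration. We cover both readings. A *backtracking rule* begins the first iteration with $\gamma=1$. It begins each later iteration with any number $2^{-j}\le1$ that is not smaller than the last accepted step. The *persistent rule* always begins with the last accepted step, also across calls.

### 3.3 Two plants

The *chain of $n\ge2$ integrators* is $\dot s_i=s_{i+1}$ for $i<n$, $\dot s_n=u$, $|u|\le1$, with $s_0=0$. Put $m(\tau)=(\tau^{n-1}/(n-1)!,\dots,\tau,1)$. Then
$$s_{\mathcal R(t)}(p)=\int_0^t m(\tau)\operatorname{sgn}(p\cdot m(\tau))\,d\tau.\tag{1}$$

The *isotropic rocket* is $\dot r=v$, $\dot v=-v+u$, $|u|\le1$, with $r(0)=0$ and $v(0)=v_0$, $|v_0|<1$. We regard $r=s_1+is_2$, $v=s_3+is_4$ and $u$ as complex numbers. Put $m(\tau)=(1-e^{-\tau},e^{-\tau})$. For $p\in\mathbb C^2$, read $p\cdot m$ as the complex linear combination of the entries of $p$ with coefficients $m$. The contact function is then (1) plus the free motion $v_0m(t)$.

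The *benchmark* consists of the rocket with $v_0\in[0,1)$ and the targets $g(t)=(r_1+v_1t,\,v_1)$, $|v_1|<1$. It uses $v_{\mathcal R}=\sqrt5$ and $v_{\mathcal G}=|v_1|$. The algorithms commute with rotations of the plane, so complex values of $v_0$ may be allowed.

## 4 Geometric view

### 4.1 Continuity of the contact function

Estimates of the following kind are known for normal linear systems (see Colombo and Nguyen, 2013).

**Lemma 1.** *Let $t\le3$ and $\|p\|=\|p'\|=1$. Then $\|s_{\mathcal R(t)}(p)-s_{\mathcal R(t)}(p')\|\le\omega(\|p-p'\|)$, where $\omega(x)=Cx^{1/(n-1)}$ for the chain and $\omega(x)=Cx\ln(e+1/x)$ for the rocket.*

**PROOF.** We use the Remez inequality: for a real polynomial $P$ of degree at most $k$ on an interval $I$, the set $\{|P|\le y\}$ has measure at most $4|I|(y/\max_I|P|)^{1/k}$.

Let $x=\|p-p'\|$. For the chain, the two integrands in (1) coincide unless $|p\cdot m|\le Cx$, which gives the claim. For the rocket, they differ by at most $C\min\{1,x/|p\cdot m|\}$. The real and imaginary parts of $p\cdot m$ are affine in $e^{-\tau}$, so the set $\{|p\cdot m|\le y\}$ has measure at most $Cy$. Integration gives the claim. ∎

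### 4.2 Guaranteed progress

The function $\xi$ is concave and $\|p+\gamma q\|\le1$. Hence an accepted step of $\mathbf{SA}$ raises $\rho_{\rm lower}$ by at least $\xi(\gamma)\ge\gamma\xi'(\gamma)$. Moreover, if a step is rejected, then so is every larger step. Direct calculation gives
$$\|q\|^2=2\delta/\rho_{\rm upper}\le2,\qquad \xi'(0)=\delta .\tag{2}$$
An iteration moves $p$ by at most $2\gamma\|q\|\le3\gamma$. Since $\alpha\le1$, we have $\|q\|^2\ge\alpha$ whenever an iteration is made.

With $\omega$ from Lemma 1, put
$$\Gamma(\epsilon,\beta)=\min\{1,\ \omega^{-1}(\epsilon\beta/4)/(2\beta)\}.$$

**Lemma 2.** *Consider either plant, a point target, $t\le3$ and any backtracking rule. Let an iteration of $\mathbf{SA}$ and all earlier ones begin with $\rho_{\rm upper}\ge\epsilon$ and $\|q\|\ge\beta$. Then this iteration raises $\rho_{\rm lower}$ by at least $\epsilon\beta^2\Gamma(\epsilon,\beta)/8$.*

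**PROOF.** Let $\gamma\le\Gamma$. Since $\omega$ is concave,
$$\omega(2\gamma\|q\|)\le\frac{\|q\|}{\beta}\,\omega(2\gamma\beta)\le\frac{\epsilon\|q\|}4.$$
By (2), $\xi'(\gamma)\ge\epsilon\|q\|^2/2-\epsilon\|q\|^2/4\ge\epsilon\beta^2/4$. Thus no step $\gamma\le\Gamma$ is rejected, and all accepted steps are at least $\Gamma/2$. The gain is at least $\xi(\Gamma/2)\ge\epsilon\beta^2\Gamma/8$. ∎

### 4.3 A zigzag with a locked step

For $\gamma<1$, the iterates of $\mathbf{SA}$ are the directions of the vectors
$$P_{k+1}=P_k+\bar\gamma\,\|P_k\|\,\frac{d(P_k)}{\|d(P_k)\|},\qquad \bar\gamma=\frac\gamma{1-\gamma}.\tag{3}$$
Suppose that $\gamma=2^{-j}$ is accepted and $2\gamma$ is rejected at every point of such an orbit. Then all backtracking rules produce this orbit. The simplest example shows that no iteration bound follows from the general assumptions alone.

**Proposition 3.** *For every $N$ there is a strictly convex compact set $\mathcal U\subset\mathbb R^3$, contained in the ball of radius $14$, with the following property. For the plant $\dot s=u$, $s_0=0$, the target $\{0\}$ and $t=1$, we have $\rho>6$. From some admissible starting vector, $\mathbf{SA}$ makes at least $N$ iterations for every $\alpha\le1$ and every backtracking rule.*

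**PROOF.** Let $\gamma=2^{-j}$ and $h=3\bar\gamma/14$. First take for $-\mathcal U$ the quadrangle with vertices $(2,6,\pm3)$ and $(2+18h,6,\pm12)$. For $P=(x,y,z)$ with $x>0$, the residual is $(2,6,-3\operatorname{sgn}z)$ if $0<|z|<2hx$. It is $(2+18h,6,-12\operatorname{sgn}z)$ if $|z|>2hx$.

Start (3) from $(1,0,-h)$ and let $j\to\infty$. By induction on $k\le N$, we have $P_k\to e_1$ and $z_k/h\to-(-1)^k$. For the trial vector with step $2\gamma$, this ratio tends to $3(-1)^k$. Therefore
$$\rho_{\rm upper}=7,\qquad \rho_{\rm lower}\to2,\qquad 7\xi'(\gamma)\to17,\qquad 7\xi'(2\gamma)\to-10.$$
Fix a large $j$. Finitely many strict inequalities are involved, and all contact points used are unique. So the inequalities persist for every strictly convex compact set close enough to $\mathcal U$ in the Hausdorff metric. ∎

## 5 Bounds for computing the distance

### 5.1 Steepest ascent distance algorithm

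We now construct a locked zigzag on the reachable set of the chain, with $n\ge5$ and $t=1$. The zero of the switching function $p\cdot m(\tau)$ will jump between $3\sigma$ and $\sigma$, up to small errors, while $p$ drifts slowly in another direction.

The parameters are a small $\sigma>0$ and $\varrho\in[\sigma/2,1]$. Constants depend only on $n$, and $o(1)$ refers to $\sigma\to0$, uniformly in $\varrho$. Estimates of polynomials refer to their coefficients.

*The switching polynomial.* For $j\ge3$ let
$$W_j(x)=\frac{d}{dx}\big[(x-1)^2(x-3)^2x^{j-3}\big].$$
This polynomial has degree $j$, vanishes at $1$ and $3$, has zero integral over $[1,3]$, and is nonnegative for $x\ge3$. Put $Q=(x-2)^3+\epsilon_0W_{n-1}$. Fix $\epsilon_0>0$ so small that, for each $l\in\{\pm1,\pm3\}$, the polynomial $Q-l$ has exactly one zero $x^{(l)}$ in $[0,\infty)$, and
$$\tfrac12<x^{(l)}<\tfrac72,\qquad Q'(x^{(l)})>\tfrac52,\qquad \pm(x^{(\pm3)}-2)>\tfrac75 .$$
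This is possible because $7/5<3^{1/3}<3/2$ and $Q\ge8$ on $[4,\infty)$. Note that $x^{(\pm1)}=2\pm1$. Since $Q$ has degree $n-1$, the following holds for small $\eta$.

**(Z)** A polynomial of degree less than $n$ that equals $Q-l+O(\eta)$ has exactly one zero in $[0,\infty)$, located at $x^{(l)}+O(\eta)$. Between this zero and $x^{(l)}$ its derivative lies in $[2,C]$.

*Three orthogonal directions.* For a polynomial $W$ of degree less than $n$, let $[W]$ be the vector with entries $\sigma^{i-1}W^{(n-i)}(0)$. Then $[W]\cdot m(\sigma x)=\sigma^{n-1}W(x)$. Put
$$\tau_\pm=(2\pm1)\sigma,\qquad m_\pm=m(\tau_\pm),\qquad b=\int_\sigma^{3\sigma}m\,d\tau,\qquad \hat b=b/\|b\|.$$
We have $2\sigma\le\|b\|=2\sigma(1+o(1))$ and $\hat b=e_n+O(\sigma)$.

Add to $Q$ a quadratic polynomial of size $o(1)$, so that the sum $Q_\sigma$ satisfies $Q_\sigma(2\pm1)=\pm\hat b\cdot m_\pm$ and $\int_1^3Q_\sigma=0$. Define
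$$a=\frac{[Q_\sigma]}{\|[Q_\sigma]\|}=e_1+O(\sigma),\qquad h=\frac{\sigma^{n-1}}{\|[Q_\sigma]\|}.$$
The ratio $h/\sigma^{n-1}$ tends to a positive limit.

Let $w$ be the unit vector along $[W_{n-2}]-\vartheta[W_{n-1}]$, where $\vartheta$ is chosen so that $w\perp a$. The vector $[W_{n-2}]$ has first entry zero and norm $\asymp\sigma$, so $\vartheta=O(\sigma^2)$. The vectors $a,w,\hat b$ are orthonormal, and
$$a\cdot m_\pm=\pm h\,\hat b\cdot m_\pm,\qquad w\cdot m_\pm=0.\tag{4}$$

We call the polynomial $x\mapsto P\cdot m(\sigma x)/h$ the *profile* of the vector $P$. The profiles of $a$, $w$ and $h\hat b$ are $Q+o(1)$, $O(1/\sigma)$ and $1+o(1)$, respectively. The profile of any $P$ is $O(\|P\|/h)$.

Let $\Pi$ be the orthogonal projection onto $\{a,w\}^\perp$. By (4), $\Pi m_+=e_n+o(1)$ and $\Pi(m_+-m_-)=2\sigma(e_{n-1}+o(1))$. Hence there is a vector $y=\Pi y$ with
$$y\cdot m_\pm=\pm h\,\hat b\cdot m_\pm,\qquad \|y\|\le Ch/\sigma.\tag{5}$$

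*The target and the step.* Define $U>\varrho$ and $\kappa>0$ by
$$U(U-\varrho)=\tfrac{11}5\|b\|^2,\qquad \kappa^2=U^2-\varrho^2-\|b\|^2.\tag{6}$$
Then $\|b\|\le\kappa\le2\|b\|$ and $\sigma\le U\le\varrho+3\sigma\le\min\{2,7\varrho\}$.

If $P\cdot m$ is negative before $\tau$ and positive after it, then by (1) the residual equals
$$D(\tau)=g-\int_0^1m+2\int_0^\tau m.$$
Choose the target $g$ so that $D(\tau_\pm)=\varrho a+\kappa w\pm b$. Both of these vectors have norm $U$. For $x\in[0,4]$,
$$D(\sigma x)=\varrho a+\kappa w+(x-2)b+O(\sigma^2),\qquad a\cdot D(\sigma x)=\varrho+O(h\sigma).\tag{7}$$
Consequently, for $x,x'\in[0,4]$,
$$D(\sigma x)\cdot D(\sigma x')=U^2+\big((x-2)(x'-2)-1\big)\|b\|^2+o(\sigma^2).\tag{8}$$
Finally, define the starting vector and the step $\gamma$ by
$$P_0=a-h\hat b,\qquad \bar\gamma=2Uh/\|b\|\asymp U\sigma^{n-2}.\tag{9}$$
By (4) and (Z), $d(P_0)=D(\tau_+)$. Thus $\rho_{\rm upper}(P_0)=U$ and $\rho_{\rm lower}(P_0)=(\varrho-h\|b\|)/\|P_0\|\ge\varrho/2$.

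**Lemma 4.** *There is $\eta>0$, depending only on $n$, such that the following holds for all small $\sigma$. At every point $P_k$ of the orbit (3), (9) with $k\le\eta^2\sigma^{2-n}$,*
$$\rho_{\rm upper}\,\xi'(\gamma)\ge\tfrac1{10}\|b\|^2,\qquad \xi'(2\gamma)<0,$$
$$\rho_{\rm upper}\,\delta\ge2\|b\|^2,\qquad \rho_{\rm upper}\,\rho_{\rm lower}\le\varrho U+\tfrac12\|b\|^2 .$$

**PROOF.** The constants below do not depend on $\eta$. We choose $\eta$ first and then $\sigma$. Write $\varsigma=(-1)^k$, $A_k=a\cdot P_k$ and $L_k=\|P_k\|$. The deviation from the ideal zigzag is
$$E_k=\Pi P_k+\varsigma L_kh\hat b-(L_k-A_k)y .$$
By (4) and (5),
$$P_k\cdot m_\varsigma=E_k\cdot m_\varsigma.\tag{10}$$
We prove by induction that
$$|A_k-1|\le\eta,\qquad \|P_k-A_ka\|\le\eta\sigma,\qquad \|E_k\|\le\eta h.\tag{11}$$
For $k=0$ the three left sides are $0$, $h$ and $o(h)$. Assume (11) up to $k$. Then $0\le L_k-A_k\le\eta^2\sigma^2$.

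*Step 1: the tests.* By (11), the profile of $P_k$ is $Q-\varsigma+O(\eta)$. By (Z), $d(P_k)=D(\tau_k)$, where $\tau_k=\sigma(2+\varsigma+O(\eta))$. By (8), $\rho_{\rm upper}^2=U^2+O(\eta\sigma^2)$.

Write $\hat D=D/\|D\|$. From (7) and (9),
$$\bar\gamma\hat D(\tau_k)=\frac{2h}{\|b\|}(\varrho a+\kappa w)+2\varsigma h\hat b+O(\eta h).\tag{12}$$
This vector has profile $2\varsigma+O(\eta)$. So the trial vectors (3) with steps $\gamma$ and $2\gamma$ have profiles $Q+\varsigma+O(\eta)$ and $Q+3\varsigma+O(\eta)$. Their zeros $x'$ satisfy $\varsigma(x'-2)=-1+O(\eta)$ and $\varsigma(x'-2)\le-7/5+O(\eta)$, respectively.

For every $x'\in[0,4]$, (7) and (11) give
$$(P_k/L_k)\cdot D(\sigma x')=\varrho+O(\eta\sigma^2).$$
In particular, $\rho_{\rm upper}\rho_{\rm lower}=\varrho U+O(\eta\sigma^2)$. Combining the last display with (6) and (8), we get
$$\rho_{\rm upper}\;q\cdot D(\sigma x')=\Big(\tfrac65+\varsigma(x'-2)+O(\eta)\Big)\|b\|^2.$$
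Substituting the two zeros $x'$, and then $x'=\tau_k/\sigma$, proves the remaining assertions at $P_k$.

*Step 2: the slow variables.* We have $\|P_{k+1}-P_k\|\le C\sigma^{n-2}$, so $A_k$ and $L_k$ change by at most $C\sigma^{n-2}$. By (12), $P_k-A_ka$ changes by at most $C\sigma^{n-1}$. The function $\|P\|-a\cdot P$ has gradient $P/\|P\|-a=O(\sigma)$ on the segment $[P_k,P_{k+1}]$. Hence $L_k-A_k$ changes by at most $C\sigma^{n-1}$.

Since $\bar\gamma\,\Pi\hat D(\tau_\varsigma)=2\varsigma h\hat b$, these bounds and (5) give
$$E_{k+1}=E_k+\bar\gamma L_k\Pi\big(\hat D(\tau_k)-\hat D(\tau_\varsigma)\big)+O(h\sigma^{n-2}).\tag{13}$$

*Step 3: stability.* We show that the middle term of (13) does not increase a suitable norm of $E_k$. It acts as a relaxed projection in the sense of Motzkin and Schoenberg (1954).

Let $\nu=E_k\cdot m_\varsigma$, so that $|\nu|\le2\eta h$. By (10), (Z) and the mean value theorem,
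$$\tau_k-\tau_\varsigma=-\frac{\sigma\nu}{hM}\qquad\text{for some }M\in[2,C].$$
We have $D'=2m$ and $\Pi D(\tau_\varsigma)=\varsigma b$. By (4), $D(\tau_\varsigma)\cdot m_\varsigma=\varsigma(\|b\|+\varrho h)\,\hat b\cdot m_\varsigma$. Therefore
$$\Pi\hat D'(\tau_\varsigma)=\frac2UH\Pi m_\varsigma,\qquad H=I-\chi\hat b\hat b^\top,\qquad \chi=\frac{\|b\|(\|b\|+\varrho h)}{U^2}.$$
By (6), $0<\chi<1/2$. The matrix $H$ is the same for both values of $\varsigma$.

Between $\tau_k$ and $\tau_\varsigma$ we have $\|\hat D''\|\le C/U^2$. By Taylor's formula and $U\ge\sigma$, the middle term of (13) equals
$$-\lambda\nu H\Pi m_\varsigma+R,\qquad \lambda=\frac{4\sigma L_k}{\|b\|M}\in[c,\,1+O(\eta)],\qquad \|R\|\le\frac{C\nu^2}h .$$
Use the norm $|E|^2=E\cdot H^{-1}E$, which satisfies $\|E\|\le|E|\le\sqrt2\|E\|$. Since $\Pi E_k=E_k$ and $\|m_\varsigma\|=1+o(1)$,
$$|E_k-\lambda\nu H\Pi m_\varsigma|^2\le|E_k|^2-\lambda\big(2-\lambda\|m_\varsigma\|^2\big)\nu^2\le|E_k|^2-c\nu^2 .$$
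Adding $R$ increases the left side by at most $C\eta\nu^2$, which does not exceed $c\nu^2$ for small $\eta$. Thus (13) yields $|E_{k+1}|\le|E_k|+Ch\sigma^{n-2}$.

Sum the increments over at most $\eta^2\sigma^{2-n}$ steps. The left sides of (11) at $k+1$ are at most $C\eta^2$, $h+C\eta^2\sigma$ and $o(h)+C\eta^2h$. This closes the induction. ∎

The upper bound in the next theorem follows the usual analysis of gradient methods with Hölder gradients (cf. Nesterov, 2015). The lower bound shows that its dependence on $\alpha$ is exact.

**Theorem 5.** *Let the plant be the chain of $n\ge5$ integrators and $t=1$. There are $c,C>0$, depending only on $n$, such that the following holds for every $\alpha\in(0,1]$.*

*(i) For every point target with $0<\rho\le7$, every admissible starting vector and every backtracking rule, $\mathbf{SA}$ stops within $C\rho^{1-n}\alpha^{-(n-2)/2}$ iterations.*

*(ii) Let $\varrho\in(0,1]$ and $\varrho\sqrt\alpha\le c$. There are a point target with $\varrho/2\le\rho\le7\varrho$ and a starting vector with $\rho_{\rm lower}>0$ for which, under every backtracking rule, $\mathbf{SA}$ has not stopped after $\lfloor c\varrho^{2-n}\alpha^{-(n-2)/2}\rfloor$ iterations. At that moment $\rho-\rho_{\rm lower}\ge c\alpha\varrho^2$.*

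**PROOF.** (i) The relative error $G=1-\rho_{\rm lower}/\rho\in[0,1]$ decreases along the run. By (2), $\|q\|^2\ge\max\{G,\alpha\}$ at every iteration. Group the iterations by the value $\beta^2=2^j\alpha$ for which $\beta^2\le\max\{G,\alpha\}<2\beta^2$. Lemma 2 with $\epsilon=\rho$ shows that a group contains at most $16/\Gamma(\rho,\beta)\le C\rho^{1-n}\beta^{2-n}$ iterations. Summation over $j\ge0$ gives the claim.

(ii) The step $\gamma$ in (9) is continuous in $\sigma$. It more than doubles as $\sigma$ goes from $\varrho\sqrt\alpha$ to $2\varrho\sqrt\alpha$. Choose $\sigma$ in this interval so that $\gamma$ is a power of two. The bounds on $\rho$ follow from the estimates at $P_0$.

By (6), $U(U-\varrho)\ge8\alpha\varrho^2$. This implies $U-\varrho\ge2\alpha\varrho$, and hence $\alpha\varrho U\le\frac{11}{10}\|b\|^2$. Lemma 4 now gives $\delta>\alpha\rho_{\rm lower}$ for $k\le N=\lfloor\eta^2\sigma^{2-n}\rfloor$. It also shows that every backtracking rule follows the orbit (3).

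Each of these iterations raises $\rho_{\rm lower}$ by at least $\gamma\xi'(\gamma)\ge c\sigma^n$. So after at most $N/2$ iterations the error is still at least $c\sigma^nN/2\ge c\alpha\varrho^2$. ∎

### 5.2 Gradient ascent distance algorithm

Consider the rocket at $t=1$. For a parameter $k\in(0,1)$, take the real orthonormal basis
$$a=\frac{(1,-k)}{\sqrt{1+k^2}},\qquad b=\frac{(k,1)}{\sqrt{1+k^2}}.$$
The function
$$\theta(\tau)=\frac{a\cdot m}{b\cdot m}=\frac{e^\tau-1-k}{k(e^\tau-1)+1}$$
increases on $[0,1]$ and vanishes at the interior point $\ln(1+k)$. Define a smooth positive density $\mu$ by $\mu(\theta)\,d\theta=(b\cdot m)\,d\tau$. For $p=Aa+Bb$ with complex $A\ne0$ and $B$, the integral (1) becomes
$$\operatorname{sgn}A\,\big(S_1(B/A)\,a+S_0(B/A)\,b\big),\qquad S_j(Z)=\int\theta^j\operatorname{sgn}(Z+\theta)\,\mu(\theta)\,d\theta.\tag{14}$$
In this subsection and in Section 6.2 we write
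$$h=S_1(0)=\int_0^1|a\cdot m|\,d\tau\le1,\qquad \kappa=S_0(0),\qquad \lambda_0=2\mu(0)=\frac{2(1+k^2)^{3/2}}{(1+k)^2}.$$
Suppose that the target satisfies
$$g(1)-v_0m(1)=(h+\rho)a+\kappa b,\qquad \rho>0,\qquad h+\rho>\lambda_0.\tag{15}$$
Then $d(a)=\rho a$. Thus $a$ is the optimal support vector and $\rho$ is the distance. Both $\lambda_1=\lambda_0+\rho$ and $\lambda_2=h+\rho$ exceed $\lambda_0$.

For a small step $\gamma$, define a length $\zeta$ by
$$\lambda_0\ln(1/\zeta)+C_\mu+\rho=2/\gamma,$$
where $C_\mu$ is the constant from Lemma 10 in the Appendix. We assign the coordinates $X=(x,y,z)$ to the direction of
$$P=a+\zeta JX,\qquad JX=iy\,a+(x+iz)\,b.$$

**Theorem 6.** *Let (15) hold. There is $\eta\in(0,1/4)$ with the following property. For every $K_0>0$ and every sufficiently small $\gamma=2^{-j}$, there is $\alpha_0>0$ such that $\mathbf{GA}$ with $\alpha<\alpha_0$ never stops if it starts in the open set*
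$$|x|,|y|<K_0,\qquad 1+\eta/3<z<1+2\eta/3.$$
*This holds for every backtracking rule. The iterates tend to a cycle of two non-optimal vectors.*

**PROOF.** Choose $\eta$ with $\lambda_0(1+2\eta)<\min\{\lambda_1,\lambda_2\}$, and put $K=4(K_0+1)/\eta$. All estimates are uniform on the box $|x|,|y|\le K$, $1/2\le z\le5$, as $\gamma\to0$. Since $\zeta$ is exponentially small in $1/\gamma$, we have $\zeta\ln(1/\zeta)=O(\gamma^2)$.

*Step 1: expansion.* In the $C^1$ norm on the box, $B/A=\zeta(x+iz)+O(\zeta^2)$ and $\operatorname{sgn}A=1+i\zeta y+O(\zeta^2)$. Apply Lemma 10 in (14) to the densities $\mu$ and $\theta\mu$, noting that $C_{\theta\mu}=\kappa$. In the same norm we obtain
$$d-\rho P=-\zeta\big(J\Lambda(X)+O(\gamma^2)\big),$$
where
$$\Lambda(X)=\Big(\lambda_1x,\ \ \lambda_2y+\kappa z,\ \ \kappa y+\frac{2z}\gamma-\lambda_0z\ln z\Big).$$
The range of $J$ is orthogonal to $a$ in $\mathbb R^4$. Hence $\|P\|=1+O(\zeta^2)$ and $\rho_{\rm lower}=\rho+\zeta\,O(\gamma^2)$. It follows that, again in $C^1$,
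$$\nabla=-\zeta\big(J\Lambda(X)+O(\gamma^2)\big).\tag{16}$$
So a step $\gamma'\in\{\gamma,2\gamma\}$ sends $X$ to $X-\gamma'\Lambda(X)+O(\gamma^2)$. The function $F(X)=\rho_{\rm lower}/\zeta^2$ has gradient $-\Lambda(X)+O(\gamma^2)$.

The right side of (15) is real. Therefore complex conjugation, which is $(x,y,z)\mapsto(x,-y,-z)$, preserves both distance estimates and commutes with the algorithm. We may follow each step by a conjugation.

*Step 2: larger steps are rejected.* Let $|x|,|y|\le K/2$ and $3/4\le z\le3/2$. The step $2\gamma$, followed by conjugation, leads to $(x,-y,3z)+O(\gamma)$. The function $F+z^2/\gamma$ has gradient $O(1)$, so $F$ changes by $-8z^2/\gamma+O(1)<0$.

The function $\gamma'\mapsto\Phi(p+\gamma'\nabla)-\rho_{\rm lower}(p)\|p+\gamma'\nabla\|$ is concave and vanishes at $0$. It is negative at $2\gamma$, and hence beyond. Thus every step $\gamma'\ge2\gamma$ is rejected.

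*Step 3: an invariant cone.* Let $\Psi$ be the step $\gamma$ followed by conjugation. Introduce
$$\hat y=y-\gamma\kappa z/2,\qquad \hat z=z+\gamma\kappa y/2 .$$
In these coordinates,
$$\Psi(x,\hat y,\hat z)=\big((1-\gamma\lambda_1)x,\ -(1-\gamma\lambda_2)\hat y,\ \hat z-\gamma\lambda_0\hat z\ln\hat z\big)+O(\gamma^2)\tag{17}$$
in the $C^1$ norm. On the cube of radius $1/4$ about $(0,0,1)$, this map has Lipschitz constant at most $1-\gamma\lambda_0/3$ in the maximum norm. It moves the centre by $O(\gamma^2)$. Hence it has a fixed point $o=(0,0,1)+O(\gamma)$.

The set
$$\mathcal C=\{o+\Delta:\ 0<\Delta_3\le\eta,\ \ |\Delta_1|,|\Delta_2|\le K\Delta_3\}$$
contains the open set in the statement. For a point of $\mathcal C$, write $\Psi(o+\Delta)=o+\Delta^+$. By (17), up to errors $O(\gamma^2\Delta_3)$,
$$\Delta_1^+=(1-\gamma\lambda_1)\Delta_1,\qquad \Delta_2^+=-(1-\gamma\lambda_2)\Delta_2,\qquad \Delta_3^+=(1-\gamma\lambda)\Delta_3,\tag{18}$$
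where $\lambda_0-O(\gamma)\le\lambda\le\lambda_0(1+2\eta)$. By the choice of $\eta$, we have $\Psi(\mathcal C)\subset\mathcal C$, and every orbit in $\mathcal C$ tends to $o$.

*Step 4: the step $\gamma$ is always accepted.* Put $F_1=F+\lambda_2\hat y^2/2$. Inverting the change of coordinates gives
$$\frac{\partial F}{\partial\hat y}=-(\lambda_2y+\kappa z)+\frac{\gamma\kappa}2\cdot\frac{2z}\gamma+O(\gamma)=-\lambda_2\hat y+O(\gamma).$$
So the partial derivatives of $F_1$ in $x$, $\hat y$, $\hat z$ are $O(1)$, $O(\gamma)$ and $-2\hat z/\gamma+O(1)$.

By (18), on $\mathcal C$ the map $\Psi$ changes these three coordinates by $O(\gamma\Delta_3)$, $O(\Delta_3)$ and $-(\gamma\lambda+O(\gamma^2))\Delta_3$. Since $\hat z\ge1-O(\gamma)$, it raises $F_1$ by at least $(2\lambda_0-O(\gamma))\Delta_3$. The old and new values of $\hat y$ have sum $O(\gamma)$, so $\hat y^2$ changes by $O(\gamma\Delta_3)$. Therefore $F$ strictly increases.

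By Steps 2–4, every backtracking rule accepts exactly $\gamma$ at every iteration. By (16), $\|\nabla\|\ge\zeta/\gamma$ on the closure of $\mathcal C$, so the limit vectors are not optimal. Finally, $\rho_{\rm upper}^2=\rho_{\rm lower}^2+\|\nabla\|^2$ gives
$$\delta/\rho_{\rm lower}\ge\alpha_0:=\sqrt{1+\zeta^2/(\gamma\rho)^2}-1>0.\qquad∎$$

The proof uses only that the first trial step is a power of two not smaller than $\gamma$. So no fixed smaller initial step of this form restores convergence.

## 6 Bounds for computing the optimal control

### 6.1 Semi-analytical algorithm with steepest ascent

Let the plant be the chain, or the rocket with $v_0=0$. Fix $v_{\mathcal G}$, $\alpha\in(0,1]$ and a backtracking rule. Denote by $\mathcal N(\varepsilon)$ the supremum of $N_\varepsilon$ for $\mathbf S+\mathbf{SA}$ over all smooth point targets with speed at most $v_{\mathcal G}$ and $T^*\le3$. In this subsection constants depend on the plant, the speed limits and $\alpha$.

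**Theorem 7.** *Let $v_{\mathcal G}\ge v_{\mathcal R}+1$. For the persistent rule, as $\varepsilon\to0$,*
$$\mathcal N(\varepsilon)\asymp\varepsilon^{-n}\ \text{ for the chain},\qquad \mathcal N(\varepsilon)\asymp\varepsilon^{-2}\ln(1/\varepsilon)\ \text{ for the rocket}.$$
*The upper bounds hold for every backtracking rule.*

**PROOF.** *Upper bounds.* Up to the moment $t$, the time advances lower $\rho_{\rm lower}$ by at most $\bar vt$ in total. Its initial value is positive, and its current value is at most $\bar v(T^*-t)$. So the inner iterations raise it by at most $3\bar v$ in total. Lemma 2 gives
$$N_\varepsilon\le\frac{24\bar v}{\varepsilon\alpha\,\Gamma(\varepsilon,\sqrt\alpha)}.$$
By Lemma 1, $\Gamma(\varepsilon,\sqrt\alpha)\asymp\varepsilon^{n-1}$ for the chain and $\Gamma(\varepsilon,\sqrt\alpha)\asymp\varepsilon/\ln(1/\varepsilon)$ for the rocket.

*Lower bounds.* The target will first force a small step and then make the support vector swing many times. For the chain put $e'=-e_n$ and $e''=e_n$. For the rocket put $e'=e_4$ and $e''=e_3$. The trajectory $s_+(t)$ with $u\equiv1$ is the contact point of $\mathcal R(t)$ for both $e_1$ and $e''$.

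Let $g(t)=s_+(t)+4\varepsilon\psi(t)$, where $\psi$ is smooth, $4\varepsilon\|\dot\psi\|\le1$, and $\|\psi\|=1$ on $[0,2]$. The vector $\psi$ moves as follows.

1. It equals $e_1$ on $[0,1]$.
2. In time $O(\varepsilon)$ it turns towards $e'$ through the angle $\arccos(1/3)$, pauses for time $4\varepsilon$, and returns.
3. Until $t=2$ it travels back and forth along the half-circle through $e_1$ with ends $\pm(e_1-e'')/\sqrt2$. Each passage takes time $O(\varepsilon)$ and ends with a pause of length $4\varepsilon$.
4. It shrinks to zero by $t=3$.

This target is admissible. On $[0,2]$ we have
$$4\varepsilon\ge\rho(t)\ge4\varepsilon\max\{e_1\cdot\psi,\ e''\cdot\psi\}\ge4\varepsilon/3.$$
So all iterations on $[0,2]$ count towards $N_\varepsilon$. Since $\bar v\ge1$, the algorithm calls $\mathbf{SA}$ during every pause.

The first inner iteration occurs in stage 2, with $p=e_1$ and
$$d=4\varepsilon(e_1\cos\theta+e'\sin\theta),\qquad \tfrac13\le\cos\theta<\tfrac1{1+\alpha}.$$
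The trial vector is a positive multiple of $e_1+\lambda e'$, where $\lambda\ge\gamma\sin\theta$. Put $\Delta=s_{\mathcal R(t)}(e_1+\lambda e')-s_+(t)$. Since $e_1\cdot\Delta\le0$,
$$\xi'(\gamma)\le4\varepsilon-(e'\cdot\Delta)\sin\theta .$$
For the chain, (1) gives $e'\cdot\Delta\ge2\min\{1,\lambda^{1/(n-1)}\}$. For the rocket it gives
$$e'\cdot\Delta\ge\int_0^1\frac{\lambda e^{-2\tau}\,d\tau}{\tau+\lambda}\ge e^{-2}\lambda\ln(1+1/\lambda).$$
In both cases the accepted step satisfies $\gamma\le C\,\Gamma(\varepsilon,\sqrt\alpha)$. Under the persistent rule, so do all later steps.

In a pause of stage 3, the output $p$ of $\mathbf{SA}$ satisfies
$$4\varepsilon\,p\cdot\psi\ge\rho_{\rm lower}\ge\rho/2\ge2\varepsilon/3 .$$
Consecutive pauses have opposite $\psi$, so their outputs are at least $1/3$ apart. An iteration moves $p$ by at most $3\gamma$, and there are at least $c/\varepsilon$ pauses. Hence $N_\varepsilon\ge c/(\varepsilon\,\Gamma(\varepsilon,\sqrt\alpha))$. ∎

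**Theorem 8.** *Let the plant be the chain with $n\ge5$, and let $v_{\mathcal G}\ge2000v_{\mathcal R}$. For every backtracking rule and all small $\varepsilon$, $\mathcal N(\varepsilon)\ge c\varepsilon^{2-n}$.*

**PROOF.** Take the instance of Theorem 5(ii) with $\varrho=4\varepsilon$, so that $\rho(1)\ge2\varepsilon$. Let $p$ be its unit starting vector and $d$ the residual at $p$. Then $\|d\|=U$ and $p\cdot d\ge\varrho/2\ge U/14$. Choose an integer $K$ with $\ell=\bar v/K\in[14U,28U]$. We have
$$\|d-\ell p\|^2\le\ell^2-\ell\,p\cdot d\le(1-1/392)\,\ell^2 .$$
Prescribe
$$g(j/K)=s_{\mathcal R(j/K)}(p)+\ell p\quad(0\le j<K),\qquad g(1)=s_{\mathcal R(1)}(p)+d,\qquad g(3)=0.$$
By (1), $s_{\mathcal R(t)}(p)$ moves with speed $\|m(t)\|\le v_{\mathcal R}$. So the mean speed between consecutive prescribed points is at most $v_{\mathcal R}+(1-1/784)\bar v<v_{\mathcal G}$. Hence the points lie on an admissible smooth path, and $T^*\le3$ because $0\in\mathcal R(3)$.

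The algorithm starts with the vector $p$ and visits the moments $j/K$. For $j<K$ it finds $\delta=0$ and $\rho_{\rm upper}=\ell>\varepsilon$. Its first inner iteration therefore occurs at $t=1$, where Theorem 5(ii) applies. ∎

### 6.2 Semi-analytical algorithm with gradient ascent

In the benchmark the target cannot manoeuvre, and both the starting vector and the first time moment are determined by the data. We choose the data so that the first call of $\mathbf{GA}$ falls under Theorem 6.

**Theorem 9.** *There are an instance of the isotropic rocket benchmark with $T^*<\infty$ and a number $\alpha_0>0$ with the following property. For all $\alpha<\alpha_0$, all $\varepsilon<\sqrt5$ and every backtracking rule, $\mathbf S+\mathbf{GA}$ never returns from its first call of $\mathbf{GA}$.*

**PROOF.** We use the notation of Section 5.2 and put $E=1-1/e$. Consider the equation
$$\frac{\sqrt5\,Ek(1-k)}{\sqrt{1+k^2}}=k\big(1-2\ln(1+k)\big)+(1-k)\Big(E-\frac{2k}{1+k}\Big).\tag{19}$$
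At $k=1/4$ the left side is less than $0.26$ and the right side exceeds $0.31$. At $k=1/3$ the left side exceeds $0.29$ and the right side is less than $0.24$. Fix a root $k\in(1/4,1/3)$.

Define $r_*$ and $v_*$ by $(r_*,-v_*)=\sqrt5\,a$, so that $0<v_*<1/\sqrt2$. For a small complex $\sigma$, take
$$v_0=v_*+\sigma,\qquad v_1=\sigma/e,\qquad r_1=r_*+(1-2/e)\sigma .$$
With $\ell=(1-2/e,\,-E)$, we obtain
$$g(0)-s_0=\sqrt5\,a+\sigma\ell,\qquad g(1)-v_0m(1)=\sqrt5\,a+v_*E\,(-1,1).\tag{20}$$

*The distance problem at $t=1$.* The second vector in (20) does not depend on $\sigma$. Its $b$-component is the left side of (19) divided by $\sqrt{1+k^2}$. The right side of (19), divided by the same number, is
$$\int_0^1(b\cdot m)\operatorname{sgn}\big(\tau-\ln(1+k)\big)\,d\tau=\kappa.$$
The $a$-component of the vector is
$$\sqrt5\Big(1-\frac{Ek(1+k)}{1+k^2}\Big)\ge\sqrt5\,(1-0.4E)>1.6 .$$
On the other hand, $h\le1$ and $\lambda_0\le2(10/9)^{3/2}(4/5)^2<1.5$. Thus (15) holds, with $\rho$ independent of $\sigma$.

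*The first time advance.* It leads to $t=1$ exactly when $\|\sqrt5\,a+\sigma\ell\|=\sqrt5+|\sigma|/e$. For $\sigma=|\sigma|e^{i\varphi}\neq0$, this condition reads
$$(a\cdot\ell)\cos\varphi=\frac1e+\frac{|\sigma|\,(e^{-2}-\|\ell\|^2)}{2\sqrt5}.$$
We have $a\cdot\ell\ge(1-2/e+E/4)/\sqrt{10/9}>0.39>1/e$. So for small $|\sigma|$ there is a solution $\varphi$, continuous in $|\sigma|$, with $\sin\varphi\le-c<0$.

*The starting vector.* By (20), its coordinates satisfy
$$\zeta\,(x,y,z)=\frac{|\sigma|\,\big((b\cdot\ell)\cos\varphi,\ (a\cdot\ell)\sin\varphi,\ (b\cdot\ell)\sin\varphi\big)}{\sqrt5+|\sigma|(a\cdot\ell)\cos\varphi}.$$
Since $b\cdot\ell<0$, we have $z>0$. The ratios $|x|/z$ and $|y|/z$ are bounded by a constant $K_0/2$ that does not depend on $\gamma$ or on small $|\sigma|$. Take $\gamma=2^{-j}$ sufficiently small, and then choose $|\sigma|\asymp\zeta$ so that $z=1+\eta/2$. Theorem 6 applies to the first call of $\mathbf{GA}$.

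It remains to check that $T^*<\infty$. In the frame of the target, the plant has the same matrix and the control $u-v_1$. A controllable linear plant whose eigenvalues have nonpositive real parts can be steered to the origin from every state, provided zero is interior to the range of its inputs (Lee and Markus, 1967, Chapter 2). Here the eigenvalues are $0$ and $-1$, and $|v_1|<1$. ∎

**Remark.** All inequalities tested along this run are strict, and all quantities depend continuously on the data. Hence, for a fixed $\alpha<\alpha_0$ and every $N$, the first call takes more than $N$ iterations on a nonempty open set of benchmark parameters.

## 7 Conclusions

The convergence theorem for the semi-analytical algorithm does not extend to gradient ascent, even on the isotropic rocket benchmark. For steepest ascent, termination can be strengthened to explicit bounds, but for chains of integrators the exponents grow linearly with the dimension. Resetting or doubling the step size changes neither conclusion.

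These are worst-case statements, and they do not contradict the favourable averages measured by Buzikov and Mayer. The hard targets for $\mathbf{SA}$ depend on the requested accuracy, and those in Theorems 7 and 8 manoeuvre. The instance in Theorem 9 is specially tuned. Its threshold $\alpha_0$ has not been evaluated and may be very small.

Two gaps remain for the chain. The exponent of $1/\rho$ in Theorem 5 is determined only to within one. For rules other than the persistent one, the exponent of $1/\varepsilon$ is known only to lie between $n-2$ and $n$.

## A Auxiliary statement

**Lemma 10.** *Let $\phi$ be a real $C^1$ function on a compact interval that contains $0$ in its interior, and let $S(Z)=\int\operatorname{sgn}(Z+\theta)\,\phi(\theta)\,d\theta$. There is a real constant $C_\phi$ such that, for $Z=X+iY\to0$ in any fixed sector $|X|\le KY$, $Y>0$,*
$$S(Z)=S(0)+2\phi(0)X+iY\big(2\phi(0)\ln(1/Y)+C_\phi\big)+R(Z).$$
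*Here $R=O(Y^2\ln(1/Y))$, and the first derivatives of $R$ are $O(Y\ln(1/Y))$. If $\phi(0)=0$, then $C_\phi=\int\phi(\theta)/|\theta|\,d\theta$.*

**PROOF.** Put $u=X+\theta$ and $r=\sqrt{u^2+Y^2}$. Differentiation under the integral gives $\partial_XS=I_0-iI_1$ and $\partial_YS=-I_1+i(I_2-I_0)$, where
$$I_0=\int\frac{Y^2}{r^3}\,\phi\,d\theta,\qquad I_1=\int\frac{uY}{r^3}\,\phi\,d\theta,\qquad I_2=\int\frac{\phi}{r}\,d\theta .$$
Write $\phi=\phi(0)+\theta\psi(\theta)$ with $\psi$ bounded. For the constant density $1$, the three integrals are elementary. They equal $2+O(Y^2)$, $O(Y)$ and $2\ln(1/Y)+C_0+O(Y)$, where $C_0$ depends only on the interval.

Since $|\theta|\le(1+K)r$, the density $\theta\psi$ contributes $O(\int Y/r)=O(Y\ln(1/Y))$ to $I_0$ and $I_1$. Since $\big||\theta|/r-1\big|\le|Z|/r$, it contributes $\int\psi\operatorname{sgn}\theta\,d\theta+O(Y\ln(1/Y))$ to $I_2$.

With $C_\phi=C_0\phi(0)+\int\psi\operatorname{sgn}\theta\,d\theta$, this proves the bound on the derivatives of $R$. The function $S$ is continuous at $0$ by dominated convergence. Integrating the derivatives along the segment from $0$ to $Z$ gives the bound on $R$. ∎
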